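# PROJECTED OVERRELAXATION WITHOUT NONDEGENERACY: A SHARP COMPARISON WITH LINEAR SOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study projected successive overrelaxation (SOR), with a fixed relaxation factor, for the linear complementarity problem with a symmetric positive definite matrix $M$ of order $n$. At a nondegenerate solution the method is known to reduce eventually to linear SOR on a principal submatrix. We determine how much of this reduction survives in general. Cost is measured by the worst-case number of sweeps needed to halve the energy error.

For every $M$ and every relaxation factor in $(0,2)$, the projected method costs at most $25n$ times as much as linear SOR on the worst principal submatrix. The order $n$ is sharp. It is attained even in the asymptotic rate, with a single degenerate component, at the factor that is best for the submatrices. If each method uses its own best factor, the largest ratio is of order $\sqrt n$. Compared with only the two submatrices adjacent to the solution, the slowdown is unbounded already for $n=9$.

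The dependence on $n$ disappears when the submatrices are replaced by the matrices $M+tD$, $t\ge0$, where $D$ is the diagonal of $M$. The ratio is then at most $50\Lambda$, where $\Lambda$ is the largest eigenvalue of $D^{-1}M$. We give an explicit relaxation factor whose worst-case cost on this family is within $31\sqrt\Lambda$ of the optimum.

## 1. INTRODUCTION

Our subject is the speed of projected SOR for finding $x\in R^n$ such that

$$Mx+q\ge0,\qquad x\ge0,\qquad x^T(Mx+q)=0. \tag{1}$$

Throughout, $M$ is symmetric and positive definite. Thus (1) has a unique solution $\bar x$, which minimizes

$$f(x)=\tfrac12x^TMx+q^Tx \tag{2}$$

over $x\ge0$. An index $j$ is *degenerate* if $\bar x_j=(M\bar x+q)_j=0$.

Cryer [1] showed that, if no index is degenerate, projected SOR becomes after finitely many sweeps the linear SOR method for $M_{RR}$, where $R$ is the support of $\bar x$. Mangasarian [7, Theorem 4] took this up for a more general algorithm and proposed that the relaxation factors be chosen from the reduced linear system. This is the classical link between the projected method and the theory of Young and Varga [11,12]; see the survey [3]. It gives no information on the sweeps before the reduction, or on problems where the reduction never occurs.

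Linear convergence without nondegeneracy was established by Luo and Tseng [6]. Global rates are also available for cyclic coordinate descent [5] and for subspace correction methods [14], and adaptive choices of the relaxation factor are proposed in [8]. As far as we know, these works leave the comparison itself open: if linear SOR is fast on every principal submatrix, how slow can projected SOR be?

Theorem 1 shows that the loss is at most a constant times $n$, whatever the condition number, the ordering and the relaxation factor. Theorem 2 shows that the matrices $M+tD$ are better linear models. For matrices with a bounded number of nonzeros per row, they bound the cost of the projected method up to a constant. Theorem 3 derives an explicit relaxation factor. No sign pattern or consistent ordering is assumed in these results.

In Section 3 we construct problems on which the projected method really is slower. Theorem 4 shows that the order $n$ is attained, and that tuning the factor to the submatrices can lose a factor of order $\sqrt n$ against the choice of Theorem 3. Theorem 5 shows that one degenerate index can invalidate the rate given in [7] by an arbitrarily large factor in fixed dimension. The sharp statements concern numbers of sweeps. When only the spectral radii of the linear iterations are used, we place the worst loss between the orders $n$ and $n^2$ and do not close this gap.

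Several tools are borrowed. The Rayleigh quotient identity for SOR goes back to Ostrowski [9]. Lemma 1 uses the multiplier of Zames and Falb [13] in the weighted form of Lessard, Recht and Packard [4]. The determinantal weights in Lemma 3 are familiar from randomized linear algebra [2]. Section 3 uses the method of averaging [10]. We prove what we need of each.

We write $M=L+D+U$ with $D$ diagonal, $L$ strictly lower triangular and $U=L^T$. The positive part of $x$ is $x_+$, a vector of ones is $e$, the conjugate transpose is $*$, and the spectral radius is $\rho(\cdot)$. The Euclidean norm is $\|\cdot\|$, and $\|z\|_A^2=z^*Az$; the same symbols denote induced matrix norms. For a symmetric positive definite $A=L_A+D_A+L_A^T$ and $0<\omega<2$, the linear SOR matrix is

$$H(A,\omega)=I-(D_A/\omega+L_A)^{-1}A .$$

We use four counts of sweeps:

* $N(A,\omega)$ is the least $k\ge1$ with $\|H(A,\omega)^k\|_A\le\frac12$.
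* $N_{\rm sub}(M,\omega)=\max_JN(M_{JJ},\omega)$, over all nonempty index sets $J$ with the inherited order.
* $N_{\rm sh}(M,\omega)=\sup_{t\ge0}N(M+tD,\omega)$.
* $N_+(M,\omega)$ is the least $k\ge1$ such that projected SOR gives $f(x^k)-f(\bar x)\le\frac14(f(x^0)-f(\bar x))$ for all $q$ and all $x^0\ge0$.

Each count refers to halving the energy error, that is, the square root of the excess of the objective over its minimum.

## 2. THE GENERAL ESTIMATES

The method is Algorithm 3 of [7] with $\lambda=1$, $E=D^{-1}$ and $K^i=L$.

**Algorithm 1** (Projected SOR) Let $x^0\ge0$ and $0<\omega<2$. For $k=0,1,\dots$ compute, in increasing order of the components,

$$x^{k+1}=\big(x^k-\omega D^{-1}(Mx^k+q+L(x^{k+1}-x^k))\big)_+ . \tag{3}$$

**Remark 1** Put

$$\delta=\frac1\omega-\frac12,\qquad S=\frac{L-U}2,\qquad B=\frac D\omega+L=\frac M2+\delta D+S. \tag{4}$$

Then (3) is equivalent to $x^{k+1}\ge0$ and

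$$\big(B(x^{k+1}-x^k)+Mx^k+q\big)^T(x^{k+1}-v)\le0\quad\text{for all }v\ge0. \tag{5}$$

Taking $v=x^k$ gives

$$f(x^{k+1})+\delta\|x^{k+1}-x^k\|_D^2\le f(x^k). \tag{6}$$

For linear SOR, (6) is an equality, so $\|H(A,\omega)\|_A\le1$. All four counts are invariant under symmetric positive diagonal scaling. We may therefore take $D=I$ in the proofs of this section.

Our first principal result is the following.

**Theorem 1** Let $M$ be symmetric positive definite of order $n$, and let $0<\omega<2$.

(a) $N_{\rm sub}(M,\omega)\le N_+(M,\omega)\le25\,n\,N_{\rm sub}(M,\omega)$.

(b) If $\rho=\max_J\rho(H(M_{JJ},\omega))$, then for all $q$, all $x^0\ge0$ and all $k$,

$$f(x^k)-f(\bar x)\le6\Big(1-\frac{1-\rho^2}{2(n+1)^2}\Big)^k\big(f(x^0)-f(\bar x)\big).$$

The proof needs three lemmas. For $0\ne z\in C^n$ write

$$m=z^*Mz,\qquad p=\delta z^*Dz,\qquad is=z^*Sz,\qquad b=z^*Bz=\tfrac m2+p+is.$$

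Here $s$ is real and $|b|^2-|b-m|^2=2pm$. Define

$$\nu=\max_z\frac{|b|^2}{2pm}\ge1,\qquad \Gamma=\max_z\frac{m^2/4+s^2}{m\,z^*Dz}=\max_z\frac{|z^*(D/2+L)z|^2}{z^*Mz\;z^*Dz}. \tag{7}$$

Let $\mu$ and $\Lambda\ge1$ be the smallest and largest eigenvalues of $D^{-1}M$. The numbers $\Gamma,\mu,\Lambda$ do not depend on $\omega$. Expanding $|b|^2$ gives

$$2\nu\le1+\delta/\mu+\Gamma/\delta. \tag{8}$$

The first lemma bounds the projected method in terms of $\nu$. The other two serve to bound $\nu$ in terms of linear methods.

**Lemma 1** For all $q$, $x^0\ge0$ and $k\ge1$,

$$f(x^k)-f(\bar x)\le6(1-1/\nu)^k\big(f(x^0)-f(\bar x)\big).$$

In particular, $N_+(M,\omega)\le\lceil\nu\log24\rceil\le5\nu$.

**Proof** Let $1-1/\nu<\theta<1$ and $C=M-B$. Put $Q(x,y)=(By+Cx)^T(y-\theta x)$. We first show that any real vectors $d^0,\dots,d^k$ satisfy

$$\|d^0\|_M^2+\sum_{j=0}^{k-1}\theta^{-j-1}Q(d^j,d^{j+1})\ge0. \tag{9}$$

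Extend the sequence by $d^j=d^0$ for $j<0$ and $d^{j+1}=\theta d^j$ for $j\ge k$. The terms with $j\ge k$ vanish, and those with $j<0$ sum to $\|d^0\|_M^2$. Thus the left side of (9) is the sum over all integers $j$.

The vectors $v^j=\theta^{-j/2}d^j$ decay geometrically in both directions. In terms of them the sum is

$$\sum_j\Big(2\delta\|v^j\|_D^2+\theta^{-1/2}(v^{j+1})^T(C-\theta B^T)v^j\Big).$$

By Parseval's identity, with $z=\sum_jv^je^{ij\phi}$, this is the mean over $\phi$ of

$$2p+\theta^{-1/2}\,{\rm Re}\big(e^{i\phi}((1-\theta)\bar b-2p)\big).$$

That expression is nonnegative because

$$|(1-\theta)b-2p|^2-4\theta p^2=(1-\theta)\big((1-\theta)|b|^2-2pm\big)\le0.$$

This proves (9).

Now let $u\ge0$, $d^j=x^j-u$ and $\psi_j=(Mu+q)^Td^j$. Inequality (5) at step $j$, with $v=\theta x^j+(1-\theta)u$, reads

$$\psi_{j+1}-\theta\psi_j+Q(d^j,d^{j+1})\le0.$$

Multiply by $\theta^{-j-1}$, sum, and apply (9). The result is

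$$(Mu+q)^T(x^k-u)\le\theta^k(Mx^0+q)^T(x^0-u). \tag{10}$$

Put $\bar w=M\bar x+q$ and

$$F_j=f(x^j)-f(\bar x)=\tfrac12\|x^j-\bar x\|_M^2+\bar w^T(x^j-\bar x).$$

Both terms on the right are nonnegative. Choose $u=(x^k+\bar x)/2$. The left side of (10) is then $F_k/2$, while by (6)

$$(Mx^0+q)^T(x^0-u)\le2F_0+\tfrac12\|x^0-\bar x\|_M\|x^k-\bar x\|_M\le3F_0 .$$

Hence $F_k\le6\theta^kF_0$. Let $\theta$ decrease to $1-1/\nu$. □

For a symmetric positive definite $A$, put $S_A=(L_A-L_A^T)/2$ and consider

$$S_Ay=i\sigma Ay. \tag{11}$$

The matrix $A^{-1/2}S_AA^{-1/2}$ is real and skew. So the numbers $\sigma$ are real, the nonzero ones occur in pairs $\pm\sigma$, and there is an $A$-orthonormal basis of eigenvectors. Also $|z^*S_Az|\le\max|\sigma|\,z^*Az$. Let $\Sigma(A)$ denote the sum of the squares of the $\sigma$, counted with multiplicity.

**Lemma 2** Let $N=N(A,\omega)$ and $P=\delta D_A$.

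(a) $\|z\|_P^2\le2N\|z\|_A^2$ for all $z$.

(b) $(\frac14+\sigma^2)\|y\|_A^2\le2N\|y\|_P^2$ for every solution of (11).

**Proof** Let $H=H(A,\omega)$ and $B_A=A/2+P+S_A$.

(a) The matrix $A^{-1}B_A=\sum_{j\ge0}H^j$ has $A$-norm at most $2N$. Hence $\|z\|_P^2\le|z^*B_Az|\le2N\|z\|_A^2$.

(b) The number $\xi=1-(\frac12+i\sigma)^{-1}$ has modulus one. Let $\Delta$ denote the forward difference. The sequence $y^j=\xi^jy$ satisfies $(A/2+S_A)\Delta y^j+Ay^j=0$. Therefore $d^j=y^j-H^jy$ satisfies

$$B_A\Delta d^j+Ad^j=P\Delta y^j,\qquad d^0=0.$$

Multiply by $(\Delta d^j)^*$ and take real parts:

$$\tfrac12\big(\|d^{j+1}\|_A^2-\|d^j\|_A^2\big)={\rm Re}\,(\Delta d^j)^*P\Delta y^j-\|\Delta d^j\|_P^2\le\tfrac14\|\Delta y^j\|_P^2=\frac{\|y\|_P^2}{4(\frac14+\sigma^2)}.$$

Sum over $j<N$ and use $\|d^N\|_A\ge\frac12\|y\|_A$. □

**Lemma 3** Let $D=I$. Suppose that $\Sigma(M_{JJ})\le2c\,\delta\,{\rm tr}\,(M_{JJ})^{-1}$ for every nonempty $J$. Then $s^2\le4cn\,pm$ for every $z$.

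**Proof** For symmetric positive definite $A$,

$$\det(A+\xi S_A)=\det A\,\big(1+\tfrac12\Sigma(A)\xi^2+\cdots\big),\qquad \det(A+\xi I)=\det A\,\big(1+\xi\,{\rm tr}A^{-1}+\cdots\big).$$

Let $t>0$. Apply the identity $\det(X+tI)=\sum_Jt^{n-|J|}\det X_{JJ}$ to $X=M+\xi S$ and to $X=M+\xi I$, and compare coefficients. With the positive weights $\pi_J=t^{n-|J|}\det M_{JJ}/\det(M+tI)$ we obtain

$$\Sigma(M+tI)=\sum_{J\ne\emptyset}\pi_J\Sigma(M_{JJ}),\qquad {\rm tr}(M+tI)^{-1}=\sum_{J\ne\emptyset}\pi_J\,{\rm tr}(M_{JJ})^{-1}.$$

Consequently $\Sigma(M+tI)\le2c\delta n/t$. Because of the pairing, every $\sigma$ belonging to $M+tI$ satisfies $\sigma^2\le c\delta n/t$. Given a unit vector $z$, take $t=m$. Then $s^2\le(c\delta n/m)(2m)^2=4cn\,pm$. □

**Proof of Theorem 1** (a) Given $J$, choose $q$ so that $\bar x$ is the indicator vector of $J$ and $M\bar x+q$ is that of its complement. Let $x^0-\bar x$ be small and supported on $J$. The linear SOR iterates for $M_{JJ}$, extended by zero, stay close to $\bar x$ and satisfy (5). They are therefore the iterates of Algorithm 1, and $f(x^k)-f(\bar x)=\frac12\|x^k-\bar x\|_M^2$. This proves the first inequality.

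Let $N=N_{\rm sub}(M,\omega)$. Summing Lemma 2(b) over an $M_{JJ}$-orthonormal eigenbasis gives the hypothesis of Lemma 3 with $c=N$. For a singleton $J$, Lemma 2(b) gives $1/(4\delta)\le2N$. Since $\Lambda\le{\rm tr}\,M=n$, we have $m/(4p)\le2nN$. Together with Lemmas 2(a) and 3, this yields

$$\delta/\mu\le2N_{\rm sub}(M,\omega),\qquad \Gamma/\delta\le6n\,N_{\rm sub}(M,\omega). \tag{12}$$

By (8), $\nu\le5nN$. Lemma 1 completes the proof of (a).

(b) Let $N=1/(1-\rho^2)$. Fix $J$ and put

$$X=(M_{JJ})^{-1}(\delta I+S_{JJ})=(I-H(M_{JJ},\omega))^{-1}-\tfrac12I.$$

An eigenvector of $X$ has eigenvalue $a=(p+is)/m$. The corresponding eigenvalue of $H(M_{JJ},\omega)$ is $1-m/b$, whose squared modulus is $1-2pm/|b|^2$. Hence

$$|a|^2\le|a+\tfrac12|^2\le2N\,{\rm Re}\,a.$$

It follows that ${\rm Re}\,a\le2N$, and so ${\rm tr}\,X=\delta\,{\rm tr}(M_{JJ})^{-1}\le2nN$. Moreover ${\rm tr}\,X^2=\delta^2{\rm tr}(M_{JJ})^{-2}-\Sigma(M_{JJ})$. Therefore

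$$\Sigma(M_{JJ})\le({\rm tr}\,X)^2+\sum|a|^2\le2(n+1)N\,{\rm tr}\,X.$$

Lemma 3 now applies with $c=(n+1)N$. The full index set gives $\delta/\mu\le2nN$. A singleton has $a=\delta$ and gives $1/(4\delta)\le2N$. Thus

$$2\nu\le1+4nN+4n(n+1)N\le4(n+1)^2N,$$

and Lemma 1 applies. □

The proof of Lemma 3 passes from the submatrices to the matrices $M+tD$, and the factor $n$ arises in that passage. Testing linear SOR directly on these matrices avoids it.

**Theorem 2** Let $M$ be symmetric positive definite and let $0<\omega<2$. Then

$$N_{\rm sh}(M,\omega)\le\sup_{t\ge0}N_+(M+tD,\omega)\le50\,\Lambda\,N_{\rm sh}(M,\omega).$$

**Proof** The first inequality follows from Theorem 1(a).

We next show that replacing $M$ by $M+tI$ does not increase $\nu$. For unit vectors, the inequality $|b|^2\le2\nu pm$ says that $b$ lies in the disc $|b|^2\le4\nu\delta({\rm Re}\,b-\delta)$. A coordinate vector shows that $1/\omega$ lies in this disc. For the rescaled matrix $(M+tI)/(1+t)$, the value $b$ becomes the convex combination $(b+t/\omega)/(1+t)$, which is again in the disc. By Lemma 1,

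$$\sup_{t\ge0}N_+(M+tD,\omega)\le5\nu. \tag{13}$$

Let $N=N_{\rm sh}(M,\omega)$ and let $z$ be a unit vector. Take $A=M+mI$ and a solution of (11) with the largest $|\sigma|$. Then $|s|\le2m|\sigma|$. Since $\|y\|_A^2\ge m\|y\|^2$, Lemma 2(b) gives

$$\frac{m^2/4+s^2}{m}\le4m(\tfrac14+\sigma^2)\le8N\delta(1+m).$$

Using also Lemma 2(a) for $M$, we obtain

$$\delta/\mu\le2N_{\rm sh}(M,\omega),\qquad\Gamma/\delta\le16\Lambda\,N_{\rm sh}(M,\omega). \tag{14}$$

Thus $\nu\le10\Lambda N$ by (8), and (13) finishes the proof. □

**Theorem 3** Let $M$ be symmetric positive definite, and put

$$\omega_*=\frac2{1+2\sqrt{\mu\Gamma}}.$$

Then for every $t\ge0$ and every $\omega\in(0,2)$,

$$N_+(M+tD,\omega_*)\le\tfrac52+5\sqrt{\Gamma/\mu}\le\min\big\{31\sqrt\Lambda\,N_{\rm sh}(M,\omega),\ 20\sqrt n\,N_{\rm sub}(M,\omega)\big\}.$$

In particular, among fixed factors, $\omega_*$ minimizes the worst cost of Algorithm 1 on the family $M+tD$ to within $31\sqrt\Lambda$. It minimizes the cost on $M$ alone to within $20\sqrt n$.

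**Proof** At $\omega_*$ we have $\delta=\sqrt{\mu\Gamma}$, so (8) and (13) give the first inequality. For any $\omega$, multiplying the two inequalities in (14) gives $\Gamma/\mu\le32\Lambda N_{\rm sh}^2$. Similarly (12) gives $\Gamma/\mu\le12nN_{\rm sub}^2$. The last assertions follow from the lower bounds in Theorems 1 and 2. □

**Remark 2** The number $\Lambda$ is at most the largest number of nonzeros in a row of $M$. For $D=I$, the number $\Gamma$ is the least $g$ such that the disc $|\xi-g|\le g$ contains the numerical range of $I/2+L$. If the off-diagonal entries of $M$ are nonpositive, then for unit $z$

$$|z^*Lz|\le\tfrac12(1-|z|^TM|z|)<\tfrac12,$$

and so $\Gamma\le\frac12$. The resulting order $\mu^{-1/2}$ agrees with Kahan's estimate for linear SOR [11, Chapter 4].

**Remark 3** No estimate of the progress in a single sweep can prove Theorem 1. Take the matrix of order two with unit diagonal and off-diagonal entry $\mu-1$, with $\mu$ small. From the error $(1,1)^T$, one linear sweep removes only a fraction $O(\mu)$ of the energy, whatever $\omega$ is. Yet $N_+(M,\omega_*)=O(\mu^{-1/2})$.

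## 3. SPECIFIC DEGENERATE PROBLEMS

We now show that the losses in Theorems 1 and 3 occur. For a sequence generated by Algorithm 1, let

$$\varrho(x^0)=\liminf_{k\to\infty}\|x^k-\bar x\|^{1/k}.$$

**Theorem 4** There are absolute constants $c,C>0$ with the following property. For every sufficiently large $n$ there is a problem (1) of order $n$, with $M$ symmetric positive definite, $\Lambda\le4$ and exactly one degenerate index, such that the following hold. Write $\hat N=\min_\omega N_{\rm sub}(M,\omega)$.

(a) For every $\omega$ attaining this minimum, there is a nonempty open set of starting points on which

$$\varrho(x^0)\ge\exp\big(-C/(n\hat N)\big).$$

From these points, the degenerate component is zero infinitely often and positive infinitely often. Moreover $N_+(M,\omega)\ge cn\hat N$.

(b) For every $\omega\in(0,2)$, we have $N_+(M,\omega)\ge c\sqrt n\,\hat N$.

**Theorem 5** For every $\beta\in(0,1)$ there are a factor $\omega\in(0,2)$ and a symmetric positive definite problem (1) of order $9$ with the following properties. The solution has one degenerate index, and its support $R$ consists of the other eight. On a nonempty open set of starting points,

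$$\varrho(x^0)\ge\max\{\rho(H(M_{RR},\omega)),\ \rho(H(M,\omega))\}^{\beta}.$$

Both theorems come from one construction. SOR is made to follow two oscillators of equal frequency, one lightly damped and one heavily damped. Their coupling has one sign when the degenerate variable is free, and the opposite sign when it is fixed at zero. Either sign drains the lightly damped oscillator. The projection alternates between the signs, and the coupling cancels over a period. For Theorem 4 the oscillators are spread over many variables, so that deleting variables cannot isolate the lightly damped one.

Let $Y$ be an $r\times2$ matrix with $Y^TY={\rm diag}(\alpha,1)$, where $\alpha\ge4$. Put $F=YY^T$, $\varepsilon=1/(2\alpha)$, and

$$K=\begin{bmatrix}F&0\\0&F\end{bmatrix},\quad \Omega=\begin{bmatrix}0&F\\-F&0\end{bmatrix},\quad W=\begin{bmatrix}I&-\varepsilon F\\-\varepsilon F&I\end{bmatrix},\quad h=\gamma\begin{bmatrix}Ye\\0\end{bmatrix}.$$

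The eigenvalues of $W$ lie in $[\frac12,\frac32]$. We shall choose first $\gamma\ge1$ large, then $\eta>0$ small, and last $\tau>0$ small with $2\pi/\tau$ an integer. We always require $\eta\le1/(6\gamma^2)$, so that $K/3-\eta hh^T$ is positive semidefinite.

In this section $a,b$ denote vectors in $R^{2r}$ and $y$ a scalar. Define $M$, of order $4r+1$ with the variables ordered as $(a,b,y)$, by the positive definite form

$$\|a-b\|_W^2+\tau\varepsilon\,a^T(K+\eta I-\eta hh^T)a+\big(y-\sqrt{2\tau\varepsilon\eta}\;h^Ta\big)^2. \tag{15}$$

Let $\bar x=(e,e,0)$ and $q=-M\bar x$. Only the last index is degenerate. Parametrize $\omega$ by $\kappa>0$ through

$$\delta=\kappa\varepsilon\eta/2.$$

In Lemmas 4 to 6 we take $\kappa\in[1/\alpha,\alpha]$, and all estimates are uniform on this interval.

If $x^0$ is close to $\bar x$, then by (6) the first $4r$ components stay positive. Only the last is then affected by the projection. From now on $(a,b,y)$ denotes the error. Put $w=(a,b)$, $y=\sqrt{2\tau\varepsilon\eta}\,v$ and $X=(w,v)$. A sweep $X\mapsto X^+$ is

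$$\begin{gathered}B_\tau(w^+-w)+M_0w+\tau\varepsilon\begin{bmatrix}(K+\eta I+\eta hh^T)a-2\eta hv\\0\end{bmatrix}=0,\\ v^+=\Pi\big((1-\omega)v+\omega h^Ta^+\big).\end{gathered} \tag{16}$$

Here $\Pi(\xi)=\xi_+$, the matrix $M_0$ is that of the form $\|a-b\|_W^2$, and $B_\tau=B_0+O(\tau)$ with $B_0=I/\omega+L_{M_0}$.

Linear SOR on any principal submatrix $M_{JJ}$ has the same form. The variables outside $J$ are set to zero and their equations are dropped. We take $\Pi(\xi)=\xi$ if $y$ is retained, and $\Pi=0$ otherwise. We treat all these iterations together.

Let $T$ be the set of indices $j$ for which both $a_j$ and $b_j$ are retained. In the projected iteration $T$ contains every index. The kernel of the restriction of $M_0$ is the range of $Z:x\mapsto(x,x)$, where $x$ is supported on $T$. The strictly lower part of $M_0$ is $\left[\begin{smallmatrix}L_W&0\\-W&L_W\end{smallmatrix}\right]$, and $L_W-L_W^T=\varepsilon\Omega$. Therefore

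$$Z^TB_0Z=\varepsilon(\kappa\eta I+\Omega)_{TT}. \tag{17}$$

This matrix is nonsingular, so we may write uniquely

$$w=Zx+g,\quad Z^TB_0g=0,\qquad v=\Pi(h^Tx)+d.$$

Let $\Phi_t$ be the flow of the globally Lipschitz equation

$$(\kappa\eta I+\Omega)\dot x=-(K+\eta I)x+\eta h\,\varphi(h^Tx),\qquad\varphi(\xi)=2\Pi(\xi)-\xi, \tag{18}$$

with all matrices and vectors restricted to $T$. In the projected case $\varphi(\xi)=|\xi|$. In the linear cases $\varphi(\xi)=\chi\xi$, where $\chi=1$ if $y$ is retained and $\chi=-1$ otherwise.

**Lemma 4** Fix $Y,\gamma,\eta$ and $t>0$. As $\tau\to0$, after $k=\lceil t/\tau\rceil$ sweeps,

$$\|x^k-\Phi_t(x^0)\|+\|g^k\|+|d^k|=O(\tau\|X^0\|),$$

where $x^k,g^k,d^k$ are the parts of $X^k$ just defined. In the linear cases, with $K_\chi=(K+\eta I-\chi\eta hh^T)_{TT}$,

$$\limsup_{\tau\to0}\|H(M_{JJ},\omega)^k\|_{M_{JJ}}\le\|\Phi_t\|_{K_\chi}.$$

If $T$ is empty, the right side is read as zero.

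**Proof** The matrix $H_0=I-B_0^{-1}M_0$ fixes the range of $Z$. It preserves the complementary subspace $Z^TB_0g=0$, on which $M_0$ is positive definite. By the equality case of (6), $H_0$ is a strict contraction of that subspace in the $M_0$-norm.

From (16), $w^+=H_0w+O(\tau\|X\|)$. Hence

$$g^+=H_0g+O(\tau\|X\|),\qquad w^+-w=O(\|g\|+\tau\|X\|).$$

Multiply the first equation of (16) by $Z^T$ and use (17). Writing (18) as $\dot x=V(x)$, we get

$$x^+=x+\tau V(x)+O\big(\tau(\|g\|+|d|)+\tau^2\|x\|\big). \tag{19}$$

Each $\Pi$ is nonexpansive and satisfies $\Pi((1-\omega)\Pi(\xi)+\omega\xi)=\Pi(\xi)$. Thus

$$|d^+|\le|1-\omega|\,|d|+O(\|g\|+\tau\|X\|).$$

For a sufficiently small fixed $c_0>0$, the quantity $\zeta=\|g\|_{M_0}+c_0|d|$ therefore satisfies

$$\zeta^+\le\theta\zeta+O(\tau\|x\|),$$

with $\theta<1$ independent of $\tau$.

For a large fixed $C_0$, the sum $\|x\|+C_0\tau\zeta$ grows by at most a factor $1+O(\tau)$ per sweep. So for $j\le k$ we have $\|x^j\|=O(\|X^0\|)$ and $\zeta^j=O((\theta^j+\tau)\|X^0\|)$. Now (19) is Euler's method for (18), with perturbations whose sum is $O(\tau\|X^0\|)$. The discrete Gronwall inequality gives the first assertion.

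In the linear cases, the form (15) equals

$$\|g\|_{M_0}^2+\tau\varepsilon\,a^T(K+\eta I-\chi\eta hh^T)a,$$

plus $2\tau\varepsilon\eta(v-h^Ta)^2$ if $y$ is retained. Normalize its initial value to $\tau\varepsilon$. Then $\|X^0\|=O(1)$, $g^0=O(\sqrt\tau)$ and $\|x^0\|_{K_\chi}\le1+O(\sqrt\tau)$. By the first assertion, its final value is $\tau\varepsilon(\|\Phi_tx^0\|_{K_\chi}^2+O(\tau))$. □

Write $x=(x',x'')$ and $T=(T',T'')$ according to the two blocks of $K$. Let $Y',Y''$ consist of the rows of $Y$ in $T',T''$, and put

$$u'=Y'^Tx',\qquad u''=Y''^Tx'',\qquad \mathcal V={\rm range}\,Y'\times{\rm range}\,Y''.$$

Equation (18) splits into an equation on $\mathcal V$, which has dimension at most four, and the equation $\kappa\dot x_\perp=-x_\perp$ on $\mathcal V^\perp$. In the linear cases this splitting is also $K_\chi$-orthogonal.

**Lemma 5** Suppose $Y'$ and $Y''$ have rank two. Put

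$$G'=(Y'^TY')^{-1},\qquad G''=(Y''^TY'')^{-1},\qquad G=\tfrac12(G'+G''),$$

and $z=u'+iu''\in C^2$. For fixed $Y$ and $\gamma$, as $\eta\to0$, solutions of (18) satisfy

$$z(2\pi)=z(0)+2\pi\eta\Big(-(\kappa+i)G+\tfrac i2\chi\gamma^2ee^T\Big)z(0)+O(\eta^2\|z(0)\|), \tag{20}$$

where $\chi=0$ in the projected case.

**Proof** On $\mathcal V$ we have $x'=Y'G'u'$ and $x''=Y''G''u''$. So (18) becomes

$$\begin{aligned}\kappa\eta G'\dot u'+\dot u''&=-u'-\eta G'u'+\eta\gamma^2e\,\varphi(e^Tu'),\\ \kappa\eta G''\dot u''-\dot u'&=-u''-\eta G''u''.\end{aligned}$$

Solving for the derivatives gives

$$\dot z=-iz+\eta\big(G''(u''-\kappa u')-iG'(u'+\kappa u'')+i\gamma^2e\,\varphi(e^Tu')\big)+O(\eta^2\|z\|).$$

Apply variation of constants. Since $\varphi$ is Lipschitz, we may substitute $z(t)=\exp(-it)z(0)$ in the term of order $\eta$, at a cost of $O(\eta^2\|z(0)\|)$.

Along this curve, the means of $\exp(it)u'$ and $\exp(it)u''$ over a period are $z(0)/2$ and $-iz(0)/2$. The function $|e^Tu'(t)|$ has period $\pi$, so its product with $\exp(it)$ has mean zero. These three facts give (20). □

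Call $J$ *admissible* if $Y'$ and $Y''$ both have rank two, or if one of them is empty or has norm at most $\sqrt2$.

**Lemma 6** The parameters $\gamma,\eta,\tau$ can be chosen, with $\tau$ arbitrarily small, so that the following hold. Put $N_0=1/(\eta\tau)$.

(a) For $\kappa=1$ and every admissible $J$, we have $N(M_{JJ},\omega)\le181N_0$.

(b) For every $\kappa\in[1/\alpha,\alpha]$, Algorithm 1 has a nonempty open set of starting points on which

$$\varrho(x^0)\ge\exp\big(-2\kappa/(\alpha N_0)\big).$$

**Proof** (a) We show that each eigenvalue $\lambda$ of the linear equation (18) on $\mathcal V$ satisfies ${\rm Re}\,\lambda\le-\eta/12$.

Suppose first that one of $Y',Y''$ is empty or has norm at most $\sqrt2$. Let $x$ be a complex unit eigenvector, and put $\ell=\|u'\|^2+\|u''\|^2$. Then

$$x^*K_\chi x\ge\eta+\tfrac23\ell,\qquad |x^*\Omega x|^2\le4\|u'\|^2\|u''\|^2\le8\ell.$$

Since $\lambda(\eta+x^*\Omega x)=-x^*K_\chi x$ and $x^*\Omega x$ is imaginary,

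$$-{\rm Re}\,\lambda\ge\eta\,\frac{\eta+2\ell/3}{\eta^2+8\ell}\ge\frac\eta{12}.$$

Suppose next that both have rank two. Deleting rows decreases $Y^TY$ in the semidefinite order, so $G-{\rm diag}(1/\alpha,1)$ is positive semidefinite. If $z$ is a unit eigenvector of the matrix in parentheses in (20), its eigenvalue has real part $-z^*Gz\le-|z_2|^2$.

As $\gamma\to\infty$, every accumulation point of such eigenvectors is a unit eigenvector of $ee^T$, and so has $|z_2|^2=\frac12$. There are finitely many $J$. We can therefore fix $\gamma$ so that all these real parts are at most $-\frac13$. By (20), the spectral radius of $\Phi_{2\pi}$ on $\mathcal V$ is then at most $1-2\pi\eta/3+o(\eta)$. This proves the claim for small $\eta$.

The flow does not increase the $K_\chi$-norm, because the derivative of $\frac12\|x\|_{K_\chi}^2$ is $-\eta\|\dot x\|^2$. Thus on $\mathcal V$ the map $\Phi_{12/\eta}$ is a contraction with spectral radius at most $\exp(-1)$. In a Schur basis it is the sum of a diagonal matrix of norm at most $\exp(-1)$ and a strictly triangular matrix of norm at most $2$. Products containing four triangular factors vanish. Hence on $\mathcal V$

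$$\|\Phi_{180/\eta}\|_{K_\chi}\le\sum_{j=0}^3\binom{15}j2^j\exp(j-15)<\tfrac14 .$$

The same bound is immediate on $\mathcal V^\perp$. Lemma 4 now gives (a) for all small $\tau$.

(b) Here $G={\rm diag}(1/\alpha,1)$ and $\chi=0$. Consider the cone

$$\mathcal C=\big\{X:\ \max(|z_2|,\ \|x_\perp\|,\ \|g\|+|d|)<|z_1|\big\}.$$

Let $X\in\mathcal C$, and let a hat denote values after $2\pi/\tau$ sweeps. Lemmas 4 and 5 give

$$\begin{aligned}|\hat z_1|&\ge\big(1-2\pi\eta\kappa/\alpha-O(\eta^2)-O_\eta(\tau)\big)|z_1|,\\ |\hat z_2|&\le\big(1-2\pi\eta\kappa+O(\eta^2)+O_\eta(\tau)\big)|z_1|,\\ \|\hat x_\perp\|&\le\big(\exp(-2\pi/\kappa)+O_\eta(\tau)\big)|z_1|,\\ \|\hat g\|+|\hat d|&\le O_\eta(\tau)|z_1|.\end{aligned}$$

Only the constants marked with a subscript depend on $\eta$. Since $\alpha\ge4$, we can choose $\eta$ and then $\tau$ so that the first factor exceeds $\exp(-4\pi\eta\kappa/\alpha)$ and the other three are less than this number.

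Then $\hat X\in\mathcal C$, and the estimate can be repeated indefinitely. The $M$-norm of the error is nonincreasing between these times, so the stated bound on $\varrho$ follows.

The cone is open and contains points with $v>0$. For example, take $z=(1,0)$, $x_\perp=0$, $g=0$ and $d=0$. Small errors near the ray through this point give the required open set of starting points. □

**Proof of Theorem 5** Take $r=2$, $Y={\rm diag}(\sqrt\alpha,1)$ and $\kappa=1$. For both $M_{RR}$ and $M$ we have $Y'=Y''=Y$, so both index sets are admissible. By Lemma 6(a), both spectral radii are at most $2^{-1/(181N_0)}$. By Lemma 6(b), $\varrho(x^0)\ge\exp(-2/(\alpha N_0))$ on an open set. It suffices to take $\alpha\ge523/\beta$. □

**Proof of Theorem 4** Let $r=\lfloor(n-3)/4\rfloor$. Let the columns of $Y$ be $e$ and a unit vector orthogonal to $e$ with distinct entries. Then $\alpha=r$, any two rows of $Y$ are independent, and every row has norm at most $\sqrt2$. Thus every $J$ is admissible.

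Let $\delta_0=\varepsilon\eta/2$, and let $\omega_0$ be the corresponding factor, so that $\kappa=\delta/\delta_0$. Enlarge the matrix (15) to order $n$ by a direct sum with

$$A_0=\begin{bmatrix}1&\mu_0-1\\\mu_0-1&1\end{bmatrix},\qquad \mu_0=\delta_0/N_0,$$

and with an identity matrix of order at most three. Set the new components of $\bar x$ equal to one, and keep $q=-M\bar x$. Lemma 6(b) remains valid, since the blocks do not interact. For small $\tau$ we have $\Lambda\le4$, because $\|M_0\|\le3$.

By (8) and Remark 2, the value of $\nu$ for $A_0$ at $\omega_0$ is at most $\frac12(1+N_0+1/(2\delta_0))$. This is at most $N_0$ for small $\tau$. Hence $N_{\rm sub}(A_0,\omega_0)\le5N_0$, a bound that also covers the identity block. The count for a direct sum is the maximum of the counts for its blocks. By Lemma 6(a),

$$\hat N\le N_{\rm sub}(M,\omega_0)\le181N_0. \tag{21}$$

We next bound $N_{\rm sub}$ from below for every $\omega$. At $\omega_0$, Lemmas 1 and 6(b) give $1-1/\nu\ge\exp(-4/(rN_0))$, and so $\nu\ge rN_0/4$. By (8), (12) and (21), for large $r$,

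$$\Gamma/\delta_0\ge rN_0/2-363N_0\ge rN_0/4.$$

Also $\mu\le\mu_0$ and $n\le5r$. Applying (12) at an arbitrary $\omega$ therefore yields

$$N_{\rm sub}(M,\omega)\ge\max\Big\{\frac\kappa2,\ \frac1{120\kappa}\Big\}N_0\qquad\text{for all }\kappa>0. \tag{22}$$

Finally, the definition of $N_+$ implies

$$\varrho(x^0)\le2^{-1/N_+(M,\omega)}. \tag{23}$$

(a) By (21) and (22), a minimizing $\omega$ has $1/21720\le\kappa\le362$. For large $r$ this lies in $[1/r,r]$. Lemma 6(b) and (21) give the bound on $\varrho(x^0)$, and (23) gives the bound on $N_+$.

Suppose the degenerate component were eventually always zero, or eventually always positive. The errors would then eventually follow linear SOR on a principal submatrix, so $\varrho(x^0)\le2^{-1/\hat N}$. For large $n$ this contradicts the bound just proved.

(b) If $\kappa\notin[r^{-1/2},r^{1/2}]$, then (22) and Theorem 1(a) give $N_+\ge\sqrt r\,N_0/120$. Otherwise Lemma 6(b) and (23) give

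$$N_+\ge\frac{rN_0\log2}{2\kappa}\ge\frac{\sqrt r\,N_0}3.$$

In both cases (21) completes the proof. □

**Remark 4** For the matrices of Theorem 4, a factor that is optimal for the principal submatrices makes the projected method need at least $cn\hat N$ sweeps. The factor $\omega_*$ needs at most $20\sqrt n\,\hat N$, and by part (b) this is the best possible order. The examples are very ill-conditioned and use factors close to $2$. We make no claim that such losses are typical of discretized free boundary problems.
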